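\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\fb}[1]{\overline f^{\,#1}_{D,\lambda}}

\title{A Short Proof of Optimal Rates for\\
Distributed Kernel Ridge Regression with Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Wang and Zhou showed that distributed kernel ridge regression (DKRR)
with $\ell$ rounds of communication attains the optimal learning rate in
probability, for a number of local machines that grows with $\ell$. We give a
short proof of their theorem which quotes no concentration inequality. After
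any number of rounds, the error is a small bias plus one weighted sum of all
the noise variables, and a one-line induction bounds the weights. The argument
also gives more. For every $\ell\ge0$, it admits as many machines as their
bound in expectation does, and it reduces the confidence factor from
$\log^{\ell+2}(4/\delta)$ to $\log^{1/2}(4/\delta)$.
\end{abstract}

\noindent\textbf{Keywords:} learning theory, divide and conquer, kernel ridge
regression, communication, bounds in probability

\section{Introduction}

When a sample $D$ is spread over $m$ machines and cannot be pooled, one can run
kernel ridge regression (KRR) on each machine and average the results. This
method, DKRR, learns at the same rate as KRR on the whole sample as long as $m$
is not too large \citep{Zhang2015,Lin2017}. How large $m$ may be is the central
question of its theory.

\citet{LWZ2020} gave three answers. Up to logarithmic factors, and with
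$\lambda$ the optimal regularization parameter, they allow $m\le|D|\lambda$ for
the optimal rate in expectation and $m\le(|D|\lambda)^{1/2}$ for the optimal
rate in probability. Their main theorem concerns DKRR($\ell$), in which the
average is corrected by $\ell$ Newton-type steps. It gives the optimal rate in
probability for $m\le(|D|\lambda)^{(\ell+1)/(\ell+2)}$.

The purpose of this paper is to prove that theorem simply. The original proof
bounds the error of each local estimator separately. This gives up the
cancellation of noise between machines, and the loss must then be recovered
round by round. We postpone taking norms instead. Once the inputs are fixed,
DKRR($\ell$) is linear in the outputs, and its coefficients stay bounded as
soon as each local operator is within relative distance $1/5$ of the population
operator. A single exponential moment then controls the noise of all machines
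together. The outcome is Theorem~\ref{thm:prob}, whose condition and conclusion
do not involve $\ell$. The theorem of \citet{LWZ2020} is a special case
(Theorem~\ref{thm:comm}), and their rate in expectation is a by-product
(Theorem~\ref{thm:exp}).

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:main} states the
results, and Section~\ref{sec:related} compares the proof with earlier ones.
Section~\ref{sec:tools} contains two lemmas and the error decomposition, from
which Section~\ref{sec:proofs} derives the theorems. Both lemmas are proved in
full in Appendix~A.

\section{DKRR with Communications}\label{sec:alg}

Let $K\neq0$ be a Mercer kernel on a compact metric space $\mathcal X$, with
reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$
and $\kappa^2=\sup_xK(x,x)$. The sample $D=\{(x_i,y_i)\}_{i=1}^N$, of size
$N=|D|\ge2$, is divided into $D_1,\dots,D_m$ by a fixed partition of the
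indices. We denote by $j(i)$ the machine that holds the $i$-th observation, and
set
\[
 w_j=\frac{|D_j|}{N},\qquad
 L_{K,D_j}f=\frac1{|D_j|}\sum_{j(i)=j}f(x_i)K_{x_i},\qquad
 S_{D_j}^Ty_{D_j}=\frac1{|D_j|}\sum_{j(i)=j}y_iK_{x_i}.
\]
Their global versions are $L_{K,D}=\sum_jw_jL_{K,D_j}$ and
$S_D^Ty_D=\sum_jw_jS_{D_j}^Ty_{D_j}$.

For $\lambda>0$, DKRR is the weighted average of the local KRR estimators,
\begin{equation}\label{eq:dkrr}
 \fb0=\sum_{j=1}^mw_j(L_{K,D_j}+\lambda I)^{-1}S_{D_j}^Ty_{D_j}.
\end{equation}
In a round of communication, the machines pool their gradients at the current
estimator, each applies its own inverse Hessian to the pooled gradient, and the
resulting steps are averaged. Thus DKRR($\ell$) is given for $\ell\ge1$ by
\citep[Section~2]{LWZ2020}
\begin{equation}\label{eq:dkrrl}
 \fb\ell=\fb{\ell-1}-\sum_{j=1}^mw_j(L_{K,D_j}+\lambda I)^{-1}
 \Big[(L_{K,D}+\lambda I)\fb{\ell-1}-S_D^Ty_D\Big].
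\end{equation}

\section{Main Results}\label{sec:main}

The observations are independent, with common law $\rho$ on
$\mathcal X\times\mathbb R$. Let $\rho_X$ be the law of the input,
$\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $f_\rho(x)=E[y\mid x]$. The
integral operator $L_Kf=\int f(x)K_x\,d\rho_X$ acts on $\HK$ and on
$L^2_{\rho_X}$, and $\mathcal N(\lambda)=\Tr[(L_K+\lambda I)^{-1}L_K]$ is its
effective dimension. We work under the assumptions of \citet{LWZ2020}.

\begin{assumption}\label{as:noise}
We have $E[y^2]<\infty$, and there are $M,\gamma>0$ such that for all
$x\in\mathcal X$,
\[
 \int\Big(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}M-1\Big)\,d\rho(y|x)
 \le\frac{\gamma^2}{2M^2}.
\]
\end{assumption}

\begin{assumption}\label{as:cap}
There are $0<s\le1$ and $C_0\ge1$ with
$\mathcal N(\lambda)\le C_0\lambda^{-s}$ for all $\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:reg}
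There are $\frac12\le r\le1$ and $h_\rho\in L^2_{\rho_X}$ with
$f_\rho=L_K^rh_\rho$.
\end{assumption}

The benchmark under these assumptions is the minimax rate $N^{-r/(2r+s)}$ of
\citet{Caponnetto2007}.

\subsection{Optimal learning rates in expectation}

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:noise}--\ref{as:reg} hold and let
$\lambda=N^{-1/(2r+s)}$. If $\lambda|D_j|\ge3000\kappa^2\log N$ for all $j$,
then
\[
 E\big[\|\fb0-f_\rho\|_\rho^2\big]
 \le2\big(\|h_\rho\|_\rho^2+C_0\gamma^2\big)N^{-\frac{2r}{2r+s}}.
\]
\end{theorem}

For subsets of equal size the condition reads
$m\le N^{\frac{2r+s-1}{2r+s}}/(3000\kappa^2\log N)$. The corresponding result
of \citet[Section~3.1]{LWZ2020} has the same power of $N$, with $\log^3N$ in
the denominator. Theorem~\ref{thm:exp} is not needed for the next two theorems.

\subsection{Optimal learning rates in probability}

Put $\sigma=\max\{M,\gamma\sqrt{C_0}\}$ and
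$C_*=\frac52(\|h_\rho\|_\rho+\sqrt2\,\sigma)$.

\begin{theorem}\label{thm:prob}
Let Assumptions~\ref{as:noise}--\ref{as:reg} hold, let $\lambda=N^{-1/(2r+s)}$,
and let $0<\delta<1$ and $\ell\ge0$. If
\begin{equation}\label{eq:size}
 \lambda|D_j|\ge500\,\kappa^2\log\frac{4N}\delta,\qquad j=1,\dots,m,
\end{equation}
then with probability at least $1-\delta$,
\[
 \|\fb\ell-f_\rho\|_\rho\le C_*N^{-\frac r{2r+s}}\log^{1/2}\frac4\delta.
\]
\end{theorem}

Since $\log(4N^4)\le6\log N$, the condition of Theorem~\ref{thm:exp} implies
\eqref{eq:size} with $\delta=N^{-3}$. The optimal rate therefore holds in
probability throughout the range of Theorem~\ref{thm:exp}, already for
$\ell=0$.

\subsection{Optimal learning rates with communications}

The next statement is the main theorem of \citet[Section~3.3]{LWZ2020}. We keep
their names for the constants.

\begin{theorem}\label{thm:comm}
Let $C_6\ge1000(\kappa^2+1)$, $C_7=C_6/4$ and $C_8=C_*$. Let
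Assumptions~\ref{as:noise}--\ref{as:reg} hold, and let $\lambda=N^{-1/(2r+s)}$,
$|D_1|=\dots=|D_m|$ and $\ell\ge0$. If
\begin{equation}\label{eq:m}
 m\le\frac{N^{\frac{(2r+s-1)(\ell+1)}{(2r+s)(\ell+2)}}}{C_6\log^3N}
\end{equation}
and
\begin{equation}\label{eq:delta}
 \frac{N^{\frac{(2r+s-1)(\ell+1)}{(2r+s)(\ell+2)}}}{C_7\log^3N}
 \exp\Big\{-N^{\frac{2r+s-1}{2(2r+s)(\ell+2)}}\log N\Big\}\le\delta<1,
\end{equation}
then with probability at least $1-\delta$,
\[
 \|\fb\ell-f_\rho\|_\rho\le C_8N^{-\frac r{2r+s}}\log^{\ell+2}\frac4\delta.
\]
\end{theorem}

The constants do not depend on $N$, $m$, $\delta$ or $\ell$. The original proof
takes $C_7=C_6/4$ and $C_6=(4C_1^*(2+4\log2))^2$, where
$C_1^*\ge2\sqrt{\kappa^2+1}$. This $C_6$ exceeds $1400(\kappa^2+1)$, so the
original ranges of $m$ and $\delta$ are covered with their explicit constants.
The case $\ell=0$ gives, up to the values of the constants, their theorem in
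probability for DKRR.

\section{Related Work and Discussions}\label{sec:related}

Optimal rates in expectation for DKRR and for distributed spectral algorithms
are due to \citet{Zhang2015}, \citet{Lin2017}, \citet{Mucke2018} and
\citet{LinCevher2020}, among others. The communication scheme of
\citet{LWZ2020} has been carried over to Nystr\"om approximations
\citep{Yin2021} and to robust gradient descent \citep{Meng2026}. In the latter
work, the bound in probability without communications again requires
$m\le(N\lambda)^{1/2}$. We know of no proof of Theorem~\ref{thm:comm} other
than the original one, and of no earlier statement of Theorem~\ref{thm:prob}.

The original proof passes from $\fb\ell$ to $f_\rho$ through two intermediate
functions, the KRR estimator on the whole sample and its data-free limit. It
needs separate decompositions for KRR, for averaging and for the iteration, and
tail bounds for four random quantities on each machine. These bounds are drawn
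from the inequalities of \citet{Pinelis1994} and \citet{Minsker2017}, the
second of which rests on Lieb's concavity theorem. Taking norms machine by
machine costs a factor $\sqrt m$, while the averaging step and each round gain
about $(m/(N\lambda))^{1/2}$. Balancing the two produces the exponent
$(\ell+1)/(\ell+2)$. Our proof never loses the factor $\sqrt m$, so it has
nothing to balance. It uses one decomposition, no intermediate function, and
two probabilistic estimates. Operator concentration is needed only at the fixed
accuracy $1/5$, where a short moment recursion suffices.

Several ingredients are borrowed. Separating bias from noise conditionally on
the inputs is standard for one machine \citep{Hsu2014}. It also underlies
distributed bounds in expectation \citep{Mucke2018,LinCevher2020,Lin2024} and
the elementary single-machine analysis in expectation of \citet{Mourtada2022}.
The contraction estimate in Proposition~\ref{prop:dec} is that of
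\citet[Section~5.4]{LWZ2020}; for linear models, see \citet{Shamir2014} and
\citet{Wang2018}. Lemma~\ref{lem:design} is a bound of a known type, and we
prove it by the exchangeable-pair method of
\citet[Lemmas~2.4 and~3.4, Theorem~7.1]{Mackey2014}. The conditional estimate
behind Lemma~\ref{lem:noise} is the hyperbolic cosine inequality of
\citet{PS1986} and \citet{Pinelis1994}. What we add is the representation
\eqref{eq:dec} of every iterate with uniformly bounded weights, and its use to
treat all the noise at once.

Theorem~\ref{thm:prob} also shows that, in the range \eqref{eq:m},
communications are not needed for the order of the rate. This is compatible
with the gains observed numerically by \citet{LWZ2020}, since constant factors
matter at a fixed sample size. We make no claim about values of $m$ beyond
\eqref{eq:size}.

\section{Operator Similarities and Error Decomposition}\label{sec:tools}

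From now on operators act on $\HK$, $\|\cdot\|$ is the operator norm, and
$\preceq$ is the usual order on self-adjoint operators. Put
\[
 L_\lambda=L_K+\lambda I,\qquad v_x=L_\lambda^{-1/2}K_x,\qquad
 R=\kappa^2/\lambda,\qquad \varepsilon_i=y_i-f_\rho(x_i).
\]
With $v\otimes v=\langle\cdot,v\rangle_Kv$, we have $L_K=E[K_x\otimes K_x]$.
Hence $\Sigma:=E[v_x\otimes v_x]=L_\lambda^{-1}L_K$, and
\begin{equation}\label{eq:basic}
 0\preceq\Sigma\preceq I,\qquad\|v_x\|_K^2\le R,\qquad
 E\|v_x\|_K^2=\mathcal N(\lambda),\qquad
 \|f\|_\rho\le\|L_\lambda^{1/2}f\|_K\quad(f\in\HK).
\end{equation}
The last inequality holds because $\|f\|_\rho^2=\langle L_Kf,f\rangle_K$.

\subsection{Similarities of operators and weighted noise}

The normalized local Hessians, and the event that all of them are close to the
identity, are
\[
 A_j=L_\lambda^{-1/2}(L_{K,D_j}+\lambda I)L_\lambda^{-1/2},\qquad
 \Omega=\Big\{\max_{1\le j\le m}\|A_j-I\|\le\tfrac15\Big\}.
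\]
Both depend only on the inputs $\mathbf x=(x_1,\dots,x_N)$.

\begin{lemma}\label{lem:design}
If $0<\delta<1$ and \eqref{eq:size} holds, then $P(\Omega^c)\le\delta/4$.
\end{lemma}

In the second lemma, each coefficient may depend on the inputs of all machines.

\begin{lemma}\label{lem:noise}
Let Assumption~\ref{as:noise} hold, and let $a_1,\dots,a_N\in\HK$ be measurable
functions of $\mathbf x$ with $\|a_i\|_K\le\|v_{x_i}\|_K$. If
$0<tM\sqrt R\le1$, then
\[
 E\cosh\Big\|t\sum_{i=1}^N\varepsilon_ia_i\Big\|_K
 \le\exp\Big\{\tfrac12t^2\gamma^2N\mathcal N(\lambda)\Big\}.
\]
\end{lemma}

\subsection{Error decomposition for DKRR($\ell$)}

Recall that $L_K^{1/2}$ maps $L^2_{\rho_X}$ into $\HK$ with norm at most one
\citep[Chapter~4]{Cucker2007}. Under Assumption~\ref{as:reg} we may thus
identify $f_\rho$, up to a $\rho_X$-null set, with $L_K^{r-1/2}g\in\HK$, where
$\|g\|_K\le\|h_\rho\|_\rho$. For $\xi\ge0$ we have
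$\lambda\xi^{r-1/2}(\xi+\lambda)^{-1/2}\le\lambda(\xi+\lambda)^{r-1}\le\lambda^r$.
So the vector $b=\lambda L_\lambda^{-1/2}f_\rho$ satisfies
\begin{equation}\label{eq:bias}
 \|b\|_K\le\lambda^r\|h_\rho\|_\rho.
\end{equation}

\begin{proposition}\label{prop:dec}
Let Assumption~\ref{as:reg} hold. There are operators $W_{j,\ell}$, depending
only on $\mathbf x$ and with $W_{j,0}=A_j^{-1}$, such that for all $\ell\ge0$,
\begin{equation}\label{eq:dec}
 L_\lambda^{1/2}(\fb\ell-f_\rho)
 =\frac1N\sum_{i=1}^N\varepsilon_iW_{j(i),\ell}\,v_{x_i}
 -\sum_{j=1}^mw_jW_{j,\ell}\,b.
\end{equation}
On $\Omega$ they satisfy $\|W_{j,\ell}\|\le5/2$ for all $j$ and $\ell$.
\end{proposition}

\begin{proof}
Denote the left side of \eqref{eq:dec} by $e_\ell$. Put $A=\sum_jw_jA_j$,
$U=\sum_jw_jA_j^{-1}$ and
\[
 z_j=L_\lambda^{-1/2}\big[S_{D_j}^Ty_{D_j}-(L_{K,D_j}+\lambda I)f_\rho\big]
 =\frac1{|D_j|}\sum_{j(i)=j}\varepsilon_iv_{x_i}-b.
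\]
Subtracting $f_\rho$ from \eqref{eq:dkrr} and \eqref{eq:dkrrl} and applying
$L_\lambda^{1/2}$ gives
\[
 e_0=\sum_jw_jA_j^{-1}z_j,\qquad e_\ell=(I-UA)e_{\ell-1}+U\sum_jw_jz_j.
\]
Hence $e_\ell=\sum_jw_jW_{j,\ell}z_j$, which is \eqref{eq:dec}, with
\[
 W_{j,0}=A_j^{-1},\qquad W_{j,\ell}=(I-UA)W_{j,\ell-1}+U.
\]
On $\Omega$ we have $\|A_j^{-1}\|\le\frac54$ and $\|A_j-A\|\le\frac25$.
Therefore $\|U\|\le\frac54$, and $I-UA=\sum_jw_jA_j^{-1}(A_j-A)$ has norm at
most $\frac12$. By induction,
$\|W_{j,\ell}\|\le\frac12\cdot\frac52+\frac54=\frac52$.
\end{proof}

\section{Proofs}\label{sec:proofs}

In this section $\lambda=N^{-1/(2r+s)}\le1$, so that
\begin{equation}\label{eq:balance}
 N\lambda^{2r}=\lambda^{-s}\ge1,\qquad
 \mathcal N(\lambda)\le C_0N\lambda^{2r}.
\end{equation}

\subsection{Optimal learning rates in expectation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Given $\mathbf x$, the $\varepsilon_i$ are independent and centered, with
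variance at most $\gamma^2$ by Assumption~\ref{as:noise}. With
$\omega=\max_j\|A_j^{-1}\|$, identity \eqref{eq:dec} yields
\[
 E\big[\|\fb0-f_\rho\|_\rho^2\mid\mathbf x\big]
 \le\omega^2\Big(\|b\|_K^2+\frac{\gamma^2}{N^2}\sum_i\|v_{x_i}\|_K^2\Big).
\]
The hypothesis gives $R+1\le N$. By \eqref{eq:basic}, \eqref{eq:bias} and
\eqref{eq:balance}, the bracket never exceeds
$c=\|h_\rho\|_\rho^2+C_0\gamma^2$, and its mean is at most $c\lambda^{2r}$.
Moreover, $\omega\le\frac54$ on $\Omega$, and
$\omega\le\|L_\lambda\|/\lambda\le R+1\le N$ always. By Lemma~\ref{lem:design}
with $\delta=N^{-3}$, the expected squared error is at most
$\frac{25}{16}c\lambda^{2r}+\frac c{4N}\le2c\lambda^{2r}$.
\end{proof}

\subsection{Optimal learning rates in probability}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Set
\[
 a_i=\tfrac25\mathbf 1_\Omega W_{j(i),\ell}\,v_{x_i},\qquad
 Z=\frac1N\sum_i\varepsilon_ia_i,\qquad
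 u=\sqrt{2\log\frac4\delta},\qquad t=\frac u{\sigma N\lambda^r}.
\]
By Proposition~\ref{prop:dec}, the $a_i$ are as required in
Lemma~\ref{lem:noise}. Condition \eqref{eq:size} gives $u^2R\le N$. With
\eqref{eq:balance}, it follows that
$tM\sqrt R\le M/(\sigma\sqrt N\lambda^r)\le1$ and
$t^2\gamma^2N\mathcal N(\lambda)\le u^2$. Markov's inequality and
Lemma~\ref{lem:noise} now give
\[
 P\big(\|Z\|_K>\sigma u\lambda^r\big)=P\big(\|tNZ\|_K>u^2\big)
 \le\frac{e^{u^2/2}}{\cosh(u^2)}\le2e^{-u^2/2}=\frac\delta2.
\]
Together with Lemma~\ref{lem:design}, this shows that with probability at least
$1-\delta$, the event $\Omega$ occurs and $\|Z\|_K\le\sigma u\lambda^r$. In
that case \eqref{eq:basic}, \eqref{eq:dec} and \eqref{eq:bias} give
\[
 \|\fb\ell-f_\rho\|_\rho\le\tfrac52\big(\|Z\|_K+\|b\|_K\big)
 \le\tfrac52\big(\sigma u+\|h_\rho\|_\rho\big)\lambda^r
 \le C_*\lambda^r\log^{1/2}\frac4\delta.\qedhere
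\]
\end{proof}

\subsection{Optimal learning rates with communications}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Since $\log(4/\delta)>1$, it suffices to check \eqref{eq:size} and apply
Theorem~\ref{thm:prob}. Put $T=(N\lambda)^{1/(\ell+2)}\ge1$. Then \eqref{eq:m}
reads $mC_6\log^3N\le T^{\ell+1}$. As $T^{\ell+1}\le N$, this excludes $N=2$,
so $\log N\ge1$. It also shows that the fraction in \eqref{eq:delta} is at
least $4$, whence $\delta\ge4N^{-\sqrt T}$ and $\log(4N/\delta)\le2T\log N$.
Consequently,
\[
 \lambda|D_j|=\frac{T^{\ell+2}}m\ge C_6T\log^3N
 \ge500\,\kappa^2\log\frac{4N}\delta.\qedhere
\]
\end{proof}

\section*{Appendix A: Proofs of the Two Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Fix $j$, let $n=|D_j|$, and relabel the inputs of $D_j$ as $x_1,\dots,x_n$. Let
$x_0$ be a further independent input, and put
\[
 B_i=v_{x_i}\otimes v_{x_i},\qquad
 X=A_j-I=\frac1n\sum_{i=1}^nB_i-\Sigma,\qquad
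 \Delta=\frac{B_1-B_0}n,\qquad Y=X-\Delta.
\]
These operators are self-adjoint with uniformly bounded Hilbert--Schmidt norms,
so all traces below are bounded random variables. Interchanging $x_0$ and $x_1$
interchanges $X$ and $Y$. We show that the moments $\mu_k=E\Tr X^{2k}$ decay
geometrically, starting from $\mu_1\le n^{-1}E\Tr B_1^2\le R^2/n$.

Let $k\ge1$ and $q=2k+1$. Choose orthonormal eigenbases with
$X\phi_a=\alpha_a\phi_a$ and $Y\psi_c=\beta_c\psi_c$. Then
$\Delta_{ac}:=\langle\Delta\phi_a,\psi_c\rangle_K
=(\alpha_a-\beta_c)\langle\phi_a,\psi_c\rangle_K$, and the corresponding entry
of $X^q-Y^q$ is $(\alpha_a^q-\beta_c^q)\langle\phi_a,\psi_c\rangle_K$. The
inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:trace}
\begin{aligned}
 \Tr[\Delta(X^q-Y^q)]
 &=\sum_{a,c}\Delta_{ac}^2\sum_{i=0}^{2k}\alpha_a^i\beta_c^{2k-i}\\
 &\le\frac q2\sum_{a,c}\Delta_{ac}^2(\alpha_a^{2k}+\beta_c^{2k})
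 =\frac q2\Tr[\Delta^2(X^{2k}+Y^{2k})].
\end{aligned}
\end{equation}
In an expected trace against a power of $X$, we may replace $B_1$ by $X+\Sigma$
(by symmetry in $x_1,\dots,x_n$) and $B_0$ by $\Sigma$ (by independence). Using
this, then the interchange of $x_0$ and $x_1$, and then \eqref{eq:trace}, we get
\[
 \mu_{k+1}=nE\Tr[\Delta X^q]=\frac n2E\Tr[\Delta(X^q-Y^q)]
 \le\frac{nq}2E\Tr[\Delta^2X^{2k}].
\]
Now $n^2\Delta^2\preceq2(B_1^2+B_0^2)\preceq2R(B_1+B_0)$ and $X^{2k}\succeq0$.
The same replacements, and $X+2\Sigma\preceq X+2I\preceq X^2+3I$, lead to
\[
 \mu_{k+1}\le\frac{qR}nE\Tr[(X+2\Sigma)X^{2k}]
 \le\frac{qR}n(\mu_{k+1}+3\mu_k).
\]

Let $\tau=\log(4N/\delta)>1$ and $p=\lfloor\tau\rfloor$. Condition
\eqref{eq:size} says that $n\ge500R\tau$. For $k<p$ we thus have
$qR/n\le1/250$, and so $\mu_{k+1}\le\mu_k/83\le\mu_k/(25e)$. By Markov's
inequality,
\[
 P\big(\|X\|>\tfrac15\big)\le25^p\mu_p\le25e^{2-\tau}\frac{R^2}n
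 \le ne^{-\tau}=\frac{w_j\delta}4.
\]
Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\varphi(\beta)=e^\beta-1-\beta$. For $f,g\in\HK$ write $\alpha=\|f\|_K$,
$\beta=\|g\|_K$ and $\langle f,g\rangle_K=\theta\alpha\beta$ with
$|\theta|\le1$. Then
$\|f+g\|_K^2=\frac{1+\theta}2(\alpha+\beta)^2+\frac{1-\theta}2(\alpha-\beta)^2$.
The function $\xi\mapsto\cosh\sqrt\xi$ is convex on $[0,\infty)$, as its power
series has positive coefficients. Therefore
\begin{equation}\label{eq:cosh}
\begin{aligned}
 \cosh\|f+g\|_K&\le\cosh\alpha\cosh\beta+\theta\sinh\alpha\sinh\beta\\
 &\le(1+\varphi(\beta))\cosh\alpha
 +\frac{\sinh\alpha}\alpha\langle f,g\rangle_K.
\end{aligned}
\end{equation}
The second step uses
$\theta(\sinh\beta-\beta)\sinh\alpha\le(\sinh\beta-\beta)\cosh\alpha$, and the
last term is read as $0$ if $f=0$.

Given $\mathbf x$, the vectors $g_i=t\varepsilon_ia_i$ are independent and
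centered. They satisfy $\|g_i\|_K\le c_i|\varepsilon_i|/M$, where
$c_i=tM\|v_{x_i}\|_K\le1$. On $[0,\infty)$ the function $\varphi$ is increasing
and $\varphi(c_i\beta)\le c_i^2\varphi(\beta)$, so Assumption~\ref{as:noise}
gives
$E[\varphi(\|g_i\|_K)\mid\mathbf x]\le\frac12t^2\gamma^2\|v_{x_i}\|_K^2$. Apply
\eqref{eq:cosh} with $f=g_1+\dots+g_{i-1}$ and $g=g_i$ for $i=1,\dots,N$. Each
time the last term has conditional mean zero, so
\[
 E\Big[\cosh\Big\|\sum_{i=1}^Ng_i\Big\|_K\,\Big|\,\mathbf x\Big]
 \le\prod_{i=1}^N\Big(1+\tfrac12t^2\gamma^2\|v_{x_i}\|_K^2\Big).
\]
The factors on the right are independent, and by \eqref{eq:basic} each has mean
$1+\frac12t^2\gamma^2\mathcal N(\lambda)
\le\exp\{\frac12t^2\gamma^2\mathcal N(\lambda)\}$. Taking expectations proves
the lemma.
\end{proof}

\end{document}
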